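# Two-commodity flows in linking networks are uncomputable

Claude

*Autonomous unpublished manuscript*

**Abstract** In the linear deterministic model of wireless networks of Avestimehr, Diggavi and Tse, a single commodity reaches its largest rate with relays that only forward bits. This rate is the value of a maximum flow in a linking network and can be computed in polynomial time. We show that the corresponding problem for two commodities is uncomputable. We consider layered binary networks in which the relays select and reorder bits over blocks of any length, while the terminals use arbitrary codes. There is an absolute constant $\varepsilon>0$ such that no algorithm approximates the largest total rate within a factor $1-\varepsilon$. Consequently, no algorithmically enumerable family of upper bounds is always tight within this factor. For general binary transfer matrices the same holds, with $\varepsilon$ depending on $c$, when the relays may apply any maps, linear or not, in which each bit depends on and influences at most $c$ bits. The proof turns the tailored games of Bowen, Chapman and Vidick into short equations in permutation and diagonal matrices, and these equations into interference. Relays with unrestricted coding are not covered.

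**Keywords** Linking system · Multicommodity flow · Wireless information flow · Undecidability

**Mathematics Subject Classification (2020)** 90C27 · 94A15 · 03D35

## 1 Introduction

In this work, we study what becomes of the flow model of Goemans, Iwata and Zenklusen [11] when two commodities share the network. In that model, consecutive layers are joined by linking systems in the sense of Schrijver [19]. Its motivating instance is the ADT model of wireless networks [2], where a receiving antenna obtains the sum of the signals that it hears. A relay does no coding in a linking flow. It applies a *wiring*, which resends some of the received bits in some order. For one commodity this achieves the value of a minimum cut, and an optimal wiring can be found in polynomial time [1, 11].

In classical networks, fractional routing remains tractable when there are several commodities. It is a linear program, and the same is true in the polymatroidal networks of Chekuri, Kannan, Raja and Viswanath [7], which yield approximate capacity results for several wireless channel models [14]. Even with multicast demands, the routing capacity of a wired network is rational and computable [6]. For two commodities in the ADT model, the capacity is known for certain small networks [17]. A new effect appears there: interference that arrives along one route can be cancelled by interference that arrives along another.

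We show that this effect makes the flow problem uncomputable. Fractional flows are obtained, as usual, by applying wirings to blocks of arbitrary length. Given a Turing machine, we construct a binary network with two sources, two layers of relays and two sinks. If the machine halts, some wiring cancels all interference, and both sources transmit at full rate. If it does not halt, a fixed positive fraction of the total rate is lost, whatever the block length, the wirings and the codes at the terminals. The result also holds for the shift matrices of the original ADT model, with two more layers.

Thus the max-flow min-cut theorem for linking networks has no two-commodity counterpart, for any notion of cut whose values an algorithm can enumerate. Allowing a bounded amount of coding does not restore computability. For general binary transfer matrices and each fixed $c$, we prove the same theorem for relays that apply arbitrary maps of fan-in and fan-out at most $c$.

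The closest earlier results concern unrestricted coding. Li [16] and Kühne and Yashfe [15] proved the undecidability of exact feasibility questions for network coding and for matroid representations. These results do not exclude approximation algorithms. Wydaeghe [20] recently showed that capacities of Gaussian relay networks and Gaussian interference channels can be noncomputable. In our setting the channels are noiseless and linear, and the difficulty already lies in the choice of a routing.

Our starting point is a theorem of Bowen, Chapman and Vidick [5]. It strengthens $\mathsf{MIP}^*=\mathsf{RE}$ [13] and, together with [4], refutes the Aldous–Lyons conjecture. We first convert their games into equations of bounded size, keeping a constant gap. Reductions of this kind are known for operator solutions [8], but here the perfect solutions must remain wirings. We use a version of the linearity test [3], analyzed through matrix-valued Fourier coefficients as in [12]. We then build a network in which every violated equation causes interference. Encoding equations by superposition goes back to linear network coding [10], and the use of expanders to keep copies of a variable consistent is due to Papadimitriou and Yannakakis [18].

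The paper is organized as follows. Section 2 collects the results that we quote. In Sect. 3, we define two-commodity flows, state the main theorem and derive its consequences. In Sect. 4, we pass from games to matrix equations, and in Sect. 5 from equations to networks. Section 6 treats shift matrices, and Sect. 7 closes with open questions.

## 2 Tailored games and measurements

For a complex $n\times n$ matrix $A$, let $\tau(A)=\operatorname{tr}(A)/n$. For a possibly rectangular matrix, let $\|A\|^2=\tau(A^*A)$. A *measurement* is a finite family of positive semidefinite matrices with sum $I$. It is *projective* if its members are orthogonal projections. Entropies are measured in bits.

### 2.1 Tailored games

The following notions are taken from [4, 5].

**Definition 1** A *tailored game* consists of the following data.

- A finite set of *questions*, and pairwise disjoint finite sets $S_x$ of binary variables, one for each question $x$. Some variables are called *readable*.
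- A rational probability distribution on pairs $e=(x,y)$ of questions. Pairs of positive probability are *edges*, and we put $S_e=S_x\cup S_y$.
- For each edge $e$, a set $A_e\subseteq\mathbb F_2^{S_e}$ of *accepted answers*. For each choice of values for the readable variables, the accepted answers with these values form an affine subspace or the empty set. The nonempty sets of this form are the *fibers* of $A_e$.

A *strategy* consists of projective measurements $(E^x_a)_{a\in\mathbb F_2^{S_x}}$, one for each question, on a common finite-dimensional space. Its *value* is
$$\mathbb E_{e=(x,y)}\sum_{a\in A_e}\tau\big(E^x_{a|S_x}E^y_{a|S_y}\big).$$

**Definition 2** A *perfect permutation strategy* consists of a nonempty finite set $\Omega$, a fixed-point-free involution $J$ of $\Omega$, and a permutation $\sigma_s$ of $\Omega$ for each variable $s$, with the following properties.

- (S1) Each $\sigma_s$ commutes with $J$ and has order at most two. For each edge $e$, the $\sigma_s$ with $s\in S_e$ commute.
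- (S2) If $s$ is readable, then $\sigma_s\omega\in\{\omega,J\omega\}$ for all $\omega\in\Omega$.
- (S3) Let $e$ be an edge and $a\in\mathbb F_2^{S_e}$. If a nonzero $f\in\mathbb C^\Omega$ satisfies $Jf=-f$ and $\sigma_sf=(-1)^{a(s)}f$ for all $s\in S_e$, then $a\in A_e$.

In [5] this is called a perfect $Z$-aligned permutation strategy that commutes along edges. We use the main theorem of that paper.

**Proposition 1** ([5]) *There is an algorithm that maps a Turing machine to a tailored game with the following properties. If the machine halts, the game has a perfect permutation strategy. Otherwise every strategy has value at most $1/2$.*

### 2.2 Rounding and expanders

**Proposition 2** ([9, Theorem 1.2]) *For every measurement $(F_a)$ there is a projective measurement $(E_a)$ on the same space with*
$$\sum_a\|E_a-F_a\|^2\le 9\Big(1-\sum_a\|F_a\|^2\Big).$$

We also need the standard existence of expanders of bounded degree.

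**Proposition 3** *There is a constant $d$ such that for every $n\ge2$ some multigraph on $n$ vertices has maximum degree at most $d$ and at least $|U|$ edges leaving every vertex set $U$ with $|U|\le n/2$.*

Such a multigraph can be found by exhaustive search.

## 3 Two commodities in a linking network

### 3.1 Networks, wirings and local codes

A *network* $G$ has its nodes arranged in layers. The first layer consists of two sources and the last layer of two sinks. All other nodes are relays. Nodes have receiving and transmitting antennas, and each receiving antenna *hears* a given set of transmitting antennas of the preceding layer. Thus consecutive layers are joined by a matrix over $\mathbb F_2$.

In a *code of length* $N$, every antenna carries a vector in $\mathbb F_2^N$. A receiving antenna obtains the sum of the vectors that it hears. The two sources encode independent, uniformly distributed messages. Each relay applies a fixed map to all the bits that it receives, and sink $k$ estimates the message of source $k$. Encoders and decoders are arbitrary. We restrict the relays in one of two ways.

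- A *wiring* is a linear map whose matrix has at most one 1 in each row and each column.
- A map is *$c$-local* if each output bit depends on at most $c$ input bits and each input bit influences at most $c$ output bits. It need not be linear.

A pair $(R_1,R_2)$ is *achievable* if there are codes of lengths $N\to\infty$, with at least $2^{NR_k}$ messages for source $k$, whose error probabilities tend to zero. The *flow value* $\phi(G)$ is the supremum of $R_1+R_2$ over the pairs achievable with wirings. We define $\phi_c(G)$ in the same way with $c$-local relays. Wirings are 1-local. Hence, if the sources have $q_1$ and $q_2$ antennas,
$$\phi(G)\le\phi_1(G)\le\phi_2(G)\le\cdots\le q_1+q_2 .$$

*Example 1 (One commodity)* If one source is silent, the largest rate of the other is the value of its minimum cut, and it is attained by wirings with $N=1$ [1, 2, 11]. Serving only the better commodity therefore approximates $\phi$ and $\phi_c$ within a factor $1/2$ in polynomial time.

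*Example 2 (Cancellation)* Let three relays with wirings $A,B,C$ receive $y$, $y'$ and $y+y'$. An antenna that hears all three obtains $(A+C)y+(B+C)y'$. This vanishes identically if and only if $A=B=C$. Interference can thus force different relays to reorder their bits in the same way.

### 3.2 The main theorem

**Theorem 1** *For every integer $c\ge1$ there are a rational constant $\varepsilon_c>0$ and an algorithm that maps a Turing machine to a network $G$ with four layers, such that the following holds. Here $Q=q_1+q_2$ is the total number of source antennas.*

1. *If the machine halts, some code of finite length with $c$-local relays has total rate $Q$ and makes no errors. For $c=1$, its relays are wirings.*
2. *If the machine does not halt, then $\phi_c(G)<(1-\varepsilon_c)Q$.*

The proof occupies Sects. 4 and 5. We first record the consequences.

**Corollary 1** *Let $\psi=\phi$ and $\varepsilon=\varepsilon_1$, or let $\psi=\phi_c$ and $\varepsilon=\varepsilon_c$ for a fixed $c$.*

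1. *No algorithm returns, for every network $G$, a rational number between $(1-\varepsilon)\psi(G)$ and $\psi(G)$.*
2. *Suppose that an algorithm, given $G$, prints a finite or infinite list of rational upper bounds on $\psi(G)$. Then for some $G$, all the printed bounds exceed $\psi(G)/(1-\varepsilon)$.*
3. *Among the networks that have an error-free code of total rate $Q$ using wirings, the least length of such a code is not bounded by a computable function of the size of the network.*

*Proof* Consider the networks of Theorem 1. A number as in (1) is at least $(1-\varepsilon)Q$ exactly when the machine halts. If (2) failed, a bound below $Q$ would be printed exactly when the machine does not halt, so the nonhalting machines could be enumerated. A computable bound in (3) would decide halting by a finite search. □

## 4 Equations in permutation matrices

### 4.1 The system of a game

A *system* consists of finitely many variables and a nonempty list of expressions, with repetitions allowed. Each variable is of *permutation type* or of *diagonal type*. Each expression is a formal sum of at most four products $uv$, where $u$ and $v$ are variables or the symbol $I$.

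An *assignment of size* $N$ gives each variable an $N\times N$ matrix over $\mathbb F_2$, which is a permutation matrix or a diagonal matrix according to its type. The symbol $I$ is the identity. The *defect* of the assignment is the fraction of nonzero rows of an expression, averaged over the list.

**Theorem 2** *There are an absolute constant $\delta_0>0$ and an algorithm that maps a Turing machine to a system with the following properties. If the machine halts, some assignment has defect zero. Otherwise every assignment, of every size, has defect at least $\delta_0$.*

Take the game given by Proposition 1. For an edge $e$, let $\Phi_e$ be the vector space of functions $A_e\to\mathbb F_2$ that are affine on each fiber. It is a direct sum with one summand for each fiber. It contains the constant function $1$ and the restriction of every linear form. Let $H_e\subseteq\Phi_e$ consist of the functions that are constant on each fiber. Then $hf\in\Phi_e$ for $h\in H_e$ and $f\in\Phi_e$.

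The variables of permutation type are $J$, the $X_{e,f}$ for $f\in\Phi_e$, and the $Z_{z,\ell}$ for questions $z$ and linear forms $\ell$ on $\mathbb F_2^{S_z}$. The variables of diagonal type are $D$ and the $P_{e,h}$ for $h\in H_e$.

Draw an edge $e=(x,y)$ from the distribution of the game. Then draw $f,g\in\Phi_e$, $h\in H_e$ and $z\in\{x,y\}$ uniformly and independently, and draw a uniform linear form $\ell$ on $\mathbb F_2^{S_z}$. Suppressing the index $e$, choose one of the following equations uniformly.

- (E1) $X_{g+\ell}=Z_{z,\ell}X_g$.
- (E2) $X_{g+1}=JX_g$.
- (E3) $X_{g+hf}=P_hX_{g+f}+P_hX_g+X_g$.
- (E4) $JZ_{z,\ell}=Z_{z,\ell}J$.
- (E5) $JJ=I$.
- (E6) $DJ+JD=J$.

Move all terms to one side and pad single factors with $I$. The resulting distribution on expressions is rational, so it is the uniform distribution on a computable list. This list is our system.

### 4.2 Exact solutions

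**Lemma 1** *If the game has a perfect permutation strategy, the system has an assignment of defect zero.*

*Proof* Fix an edge $e$. For an affine function $\alpha(a)=\alpha_0+\sum_{s\in S_e}\alpha_sa(s)$, put $\sigma(\alpha)=J^{\alpha_0}\prod_s\sigma_s^{\alpha_s}$. By (S1), this is an action of the additive group of affine functions on $\Omega$. Let $O$ be an orbit.

By (S2) and commutativity, each readable $\sigma_s$ equals $J^{r(s)}$ on all of $O$, for some $r(s)\in\mathbb F_2$. The $(-1)$-eigenspace of $J$ in $\mathbb C^O$ is nonzero and has a basis of joint eigenvectors of the $\sigma_s$. By (S3), their eigenvalue patterns are accepted answers with readable part $r$. So these patterns lie in a single fiber $A_O$.

If $\alpha$ vanishes on $A_O$, then $\sigma(\alpha)$ fixes this eigenspace pointwise. In particular it fixes $\mathbf 1_\omega-\mathbf 1_{J\omega}$, and hence $\omega$, for each $\omega\in O$. We may therefore define $X_f$ on $O$ as $\sigma(\alpha)$, where $\alpha$ is any affine function that agrees with $f$ on $A_O$. Let the diagonal entries of $P_h$ on $O$ be the value of $h$ on $A_O$. Put $Z_{z,\ell}=\sigma(\ell)$, which does not depend on $e$.

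Then $X_{f+g}=X_fX_g$, $X_1=J$ and $X_\ell=Z_{z,\ell}$. Moreover, $X_{hf}$ equals $X_f$ on the orbits where $P_h=1$, and it is the identity on the others. This gives (E1)–(E5). For (E6), let $D$ select one point from each cycle of $J$. □

### 4.3 Approximate solutions

**Lemma 2** *If the system has an assignment of defect $\delta$, the game has a strategy of value at least $1-O(\delta^{1/4})$. The implied constant is absolute.*

*Proof* We may assume that $\delta$ is small. Regard the assigned matrices as complex matrices with entries 0 and 1. Write $A\approx B$ if $\mathbb E\|A-B\|^2=O(\delta)$, where the expectation is over the random choices of Sect. 4.1.

Both sides of (E1)–(E5) have exactly one 1 in each row. Hence (E1), (E2), (E4) and (E5) hold with $\approx$ in place of equality, and (E3) gives
$$X_{g+hf}\approx P_hX_{g+f}+(I-P_h)X_g .$$
Replacing $g$ by $g+f$ preserves the distribution. Adding the two relations, we obtain
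$$X_{g+hf}+X_{g+(1+h)f}\approx X_{g+f}+X_g. \tag{1}$$

*A measurement for each edge.* For a linear functional $\chi:\Phi_e\to\mathbb F_2$, put $\widehat X_\chi=\mathbb E_g(-1)^{\chi(g)}X_g$ and $G_\chi=\widehat X_\chi\widehat X_\chi^*$. Fourier inversion gives
$$Y_f:=\mathbb E_g\,X_{g+f}X_g^*=\sum_\chi(-1)^{\chi(f)}G_\chi .$$
Since $Y_0=I$, the family $(G_\chi)$ is a measurement. Multiply (E1), (E2) and (1) on the right by $X_g^*$ and average over $g$. By convexity,
$$Y_\ell\approx Z_{z,\ell},\qquad Y_1\approx J,\qquad I-Y_{hf}-Y_{(1+h)f}+Y_f\approx0. \tag{2}$$

The last matrix in (2) is four times the sum of the $G_\chi$ with $\chi(hf)=\chi((1+h)f)=1$. Suppose that $\chi$ is nonzero on the summands of two different fibers. With probability $1/2$, the function $h$ separates these fibers. In that case $\chi(hf)$ and $\chi((1+h)f)$ are independent uniform bits. Taking traces, we find that the total weight $\sum\tau(G_\chi)$ of all such $\chi$ is $O(\sqrt\delta)$ on average over $e$.

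Let $K$ be the $(-1)$-eigenspace of $J$, with orthogonal projection $\Pi$. Equation (E6) fails in every row that corresponds to a fixed point of $J$. Together with (E5), this shows that all but an $O(\delta)$ fraction of the points lie on cycles of length two. Therefore $\tau(\Pi)\ge1/3$ and $\Pi\approx(I-J)/2$. By (E4),
$$\Pi Z_{z,\ell}\Pi\approx Z_{z,\ell}\Pi. \tag{3}$$
Furthermore, $\Pi(I+J)=0$, so (2) gives
$$\sum_{\chi(1)=0}\Pi G_\chi\Pi=\tfrac12\Pi(I+Y_1)\Pi\approx0 .$$

From now on we work on $K$ with its own normalized trace. This changes all estimates by at most a constant factor. The matrices $G'_\chi=\Pi G_\chi\Pi$ form a measurement on $K$. Call $\chi$ *good* if it is nonzero on only one summand and $\chi(1)=1$. We have shown that
$$\mathbb E_e\sum_{\chi\text{ not good}}\tau(G'_\chi)=O(\sqrt\delta). \tag{4}$$
A linear functional on the affine functions of an affine space that takes $1$ to $1$ is the evaluation at a point. Hence every good $\chi$ is the evaluation at an accepted answer.

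*A projective measurement for each question.* For $z\in\{x,y\}$, each $\chi$ determines a vector $a_z(\chi)\in\mathbb F_2^{S_z}$ by $\chi(\ell)=\ell(a_z(\chi))$. Let $F^{e,z}_a$ be the sum of the $G'_\chi$ with $a_z(\chi)=a$. Then
$$\sum_a(-1)^{\ell(a)}F^{e,z}_a=\Pi Y_\ell\Pi\approx\Pi Z_{z,\ell}\Pi .$$
By (3) and Parseval's identity, $\mathbb E\sum_a\|F^{e,z}_a\|^2\ge1-O(\sqrt\delta)$. For a measurement $E$ indexed by $\mathbb F_2^{S_z}$, put
$$d_z(E)=\mathbb E_\ell\Big\|\sum_a(-1)^{\ell(a)}E_a-\Pi Z_{z,\ell}\Pi\Big\|^2 .$$
Proposition 2 and Parseval's identity give projective measurements $E^{e,z}$ with $\mathbb E\,d_z(E^{e,z})=O(\sqrt\delta)$. For each $z$, let $E^z$ be one of the $E^{e,z}$ with least $d_z$. For a question that lies on no edge, the choice of $E^z$ is irrelevant. Since $\mathbb E\,d_z(F^{e,z})=O(\delta)$, we obtain
$$\mathbb E\sum_a\|E^z_a-F^{e,z}_a\|^2=O(\sqrt\delta).$$
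By the Cauchy–Schwarz inequality, the numbers
$$\eta_{e,z}=1-\sum_a\tau(E^z_aF^{e,z}_a)=\sum_a\tau\big(E^z_a(E^z_a-F^{e,z}_a)\big)$$
have average $O(\delta^{1/4})$.

*The value of the strategy.* Fix $e=(x,y)$. The map $V:K\to\bigoplus_\chi K$ with components $(G'_\chi)^{1/2}$ is an isometry. Let $\widetilde F^z_a$ be the projection onto the summands with $a_z(\chi)=a$. Then $V^*\widetilde F^z_aV=F^{e,z}_a$, and expanding the squares gives
$$\sum_a\|\widetilde F^z_aV-VE^z_a\|^2=2\eta_{e,z}.$$
We have the identity
$$VE^x_aE^y_b=\widetilde F^x_a\widetilde F^y_bV-\widetilde F^x_a(\widetilde F^y_bV-VE^y_b)-(\widetilde F^x_aV-VE^x_a)E^y_b .$$
The squared norm of the left side is $\tau(E^x_aE^y_b)$. Sum it over the pairs $(a,b)$ that do not come from an accepted answer. No good $\chi$ produces such a pair, so the sum is at most
$$3\Big(\sum_{\chi\text{ not good}}\tau(G'_\chi)+2\eta_{e,y}+2\eta_{e,x}\Big).$$
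Averaging over $e$ and using (4) completes the proof. □

Theorem 2 follows from Proposition 1 and Lemmas 1 and 2.

## 5 From equations to networks

Fix $c\ge1$ and a system with $m$ expressions. In this section, implied constants depend only on $c$.

### 5.1 The network

We treat $I$ as a further variable of permutation type. A product $uv$ contains a *left occurrence* of $u$ and a *right occurrence* of $v$. The network will handle right occurrences in its first relay layer and left occurrences in its second.

We begin by extending the list. For each variable $v$ of diagonal type, introduce a new variable $\bar v$ of diagonal type. For each occurrence of a variable $v$ in the original list, append the expression
$$vI+Iv, \tag{5}$$
and, if $v$ is of diagonal type, also the expression
$$Iv+I\bar v+II. \tag{6}$$
The extended list has at most $17m$ expressions. An assignment of defect zero extends to it by $\bar v=I+v$.

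A *lane* consists of a source antenna, one relay in each relay layer, and an antenna of the corresponding sink, each hearing its predecessor. Commodity 1 has one lane for each expression $j$ of the extended list, and $c+1$ lanes $(o,0),\dots,(o,c)$ for each occurrence $o$ in that list. These lanes hear nothing else.

The *signal* of such a lane is the vector sent by its source antenna, with one exception: for a lane of a left occurrence, it is the vector sent by the first relay of the lane. We write $x_j$ for the signal of lane $j$, and $y_p$ for the signal of lane $p=(o,i)$.

Each lane $p=(o,i)$ has a *probe* $\nu_p$. This is a relay in the layer of $o$ that hears $y_p$ alone. If the variable of $o$ is of permutation type, the probe is the lane's own relay in that layer. Otherwise it is a new relay.

We now add three kinds of relays, each with one transmitting antenna. With them we define *checks*, which are sums of vectors sent within one layer.

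- (C1) *Comparison.* For each variable and each side on which it occurs, place a multigraph as in Proposition 3 on the set of all probes of its occurrences on that side. For each edge $\{p,p'\}$, add a relay $\mu$ in the same layer that hears $y_p+y_{p'}$. The check is
$$\mu(y_p+y_{p'})+\nu_p(y_p)+\nu_{p'}(y_{p'}).$$
- (C2) *Fan-in.* For each occurrence $o$, add a relay $\kappa_o$ in its layer that hears $y_{o,1},\dots,y_{o,c}$ on $c$ separate antennas. The check is
$$\kappa_o(y_{o,1},\dots,y_{o,c})+\sum_{i=1}^c\nu_{o,i}(y_{o,i}).$$
- (C3) *Products.* For each product in expression $j$, with left occurrence $l$ and right occurrence $r$, add a relay $\pi_r$ in the first relay layer that hears $x_j+y_{r,0}$. Put
$$s_r=\pi_r(x_j+y_{r,0})+\nu_{r,0}(y_{r,0}),$$
and add a relay $\pi_l$ in the second relay layer that hears $s_r+y_{l,0}$. The check of expression $j$ is the sum, over its products, of
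$$\pi_l(s_r+y_{l,0})+\nu_{l,0}(y_{l,0}).$$

Commodity 2 has one lane for each check. A check formed in the first relay layer is also heard by the second relay of its lane. A check formed in the second relay layer is also heard by the sink antenna of its lane. In both cases, the check is added to the vector travelling along the lane.

This defines the network $G$. Commodity $k$ has $q_k$ lanes, and $Q=q_1+q_2=O(m)$.

**Lemma 3** *If the system has an assignment of size $N$ and defect zero, then $G$ has an error-free code of length $N$ and total rate $Q$ with $c$-local relays. For $c=1$, the relays are wirings.*

*Proof* Let every relay $\nu$, $\mu$ and $\pi$ apply the matrix of its variable. Let $\kappa_o$ apply this matrix to the sum of its inputs. All remaining relays apply the identity. These maps are $c$-local, and they are wirings if $c=1$.

The checks (C1) and (C2) vanish by linearity. For a product $uv$ we have $s_r=vx_j$, so the check (C3) equals $(\sum uv)x_j=0$. Hence every lane delivers the bits of its source antenna in a known order. □

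### 5.2 Recovering an assignment from a code

Suppose that $\phi_c(G)\ge(1-\varepsilon)Q$ for some $\varepsilon>0$. For a code, let $I_k$ be the mutual information between message $k$ and the observation of sink $k$. By Fano's inequality, some code with $c$-local relays, of some length $N$, satisfies
$$I_1+I_2\ge QN-2\Delta,\qquad\text{where }\Delta=\varepsilon QN. \tag{7}$$
We fix this code. Since $I_2\le q_2N$, we also have $I_1\ge q_1N-2\Delta$.

Let $U\in\mathbb F_2^{q_1N}$ collect the signals $x_j$ and $y_p$. It is a function of message 1. The formulas (C1)–(C3) define a map $T$ on all of $\mathbb F_2^{q_1N}$ such that the checks form the vector $T(U)\in\mathbb F_2^{q_2N}$. By locality and the degree bound, there is $w=O(1)$ such that $T$ is $w$-local. A coordinate of $T$ is *bad* if it is not a constant function on $\mathbb F_2^{q_1N}$.

**Lemma 4** *There are $O(\Delta)$ bad coordinates.*

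*Proof* The observation of sink 1 is a function of $U$, so $I_1\le H(U)$. The observation of sink 2 is a function of $W+T(U)$, where $W\in\mathbb F_2^{q_2N}$ is a function of message 2. Thus $I_2\le q_2N-H(T(U))$, and (7) gives
$$H(U\mid T(U))\ge q_1N-2\Delta. \tag{8}$$

Suppose that there are $B$ bad coordinates. We can greedily choose at least $B/w^2$ of them that depend on pairwise disjoint sets of bits. If a chosen coordinate depends on $k\le w$ bits, then its value leaves at most $2^k-1$ possibilities for these bits. As $\log_2(2^k-1)\le k-2^{-w}$, subadditivity of entropy yields
$$H(U\mid T(U))\le q_1N-2^{-w}B/w^2 .$$
Comparison with (8) proves the lemma. □

We next attach a matrix $L_v$ to the left occurrences of each variable $v$, and a matrix $M_v$ to its right occurrences. For a probe $p$, let $A(p)$ be the matrix attached to its occurrence. A pair $(p,t)$ with $1\le t\le N$ is *regular* if bit $t$ of $\nu_p$ is an affine function whose linear part is row $t$ of $A(p)$.

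**Lemma 5** *The matrices can be chosen so that each has at most one 1 in every row, those of variables of permutation type are permutation matrices, and only $O(\Delta)$ pairs are irregular.*

*Proof* Fix a variable, a side on which it occurs, and an index $t$. Consider a comparison check whose coordinate $t$ is constant. Setting first $y_p=0$ and then $y_{p'}=0$ shows that bits $t$ of $\mu$, $\nu_p$ and $\nu_{p'}$ differ by constants. Substituting this into the check shows that they are affine, with the same linear part.

Delete from the multigraph the $\beta$ edges whose coordinate $t$ is bad. If some remaining component contains more than half of the probes, use their common linear part as row $t$. Otherwise use the zero row. By Proposition 3, the components that contain at most half of the probes have total size at most $2\beta$. By Lemma 4, this first choice leaves $O(\Delta)$ irregular pairs.

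Next, suppose that row $t$ of one of the matrices has two or more ones, and let $o$ be any occurrence attached to that matrix. If all pairs $((o,i),t)$ were regular and coordinate $t$ of the check (C2) were constant, then bit $t$ of $\kappa_o$ would depend on at least $2c$ bits. This is impossible. So each such pair $(o,t)$ has an irregular probe or a bad coordinate of its own. We replace all these rows by zero, which creates $O(\Delta)$ further irregular pairs.

Finally, let $\mathcal P$ be the set of probes whose variable is of permutation type, and let $i_p$ be the number of irregular pairs $(p,t)$. For $p\in\mathcal P$, the lane passes through its probe. The vector received at its sink antenna is therefore a function of $\nu_p(y_p)$, and has entropy at most $\operatorname{rank}A(p)+i_p$. Hence
$$q_1N-2\Delta\le I_1\le q_1N-\sum_{p\in\mathcal P}\big(N-\operatorname{rank}A(p)-i_p\big),$$
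and so $\sum_{p\in\mathcal P}(N-\operatorname{rank}A(p))=O(\Delta)$. A matrix $A$ with at most one 1 in each row becomes a permutation matrix after changing $N-\operatorname{rank}A$ rows. These changes create $O(\Delta)$ further irregular pairs. □

**Lemma 6** *Replace every product $uv$ in the extended list by $L_uM_v$. The resulting matrices have $O(\Delta)$ nonzero rows in total.*

*Proof* Consider an expression $j$ and an index $t$ with the following properties.

- Coordinate $t$ of the check (C3) of $j$ is constant.
- For each product $uv$ of $j$, with occurrences $l$ and $r$, the pair $((l,0),t)$ is regular.
- If moreover row $t$ of $L_u$ has its 1 in column $b$, then $((r,0),b)$ is regular.

All but $O(\Delta)$ pairs $(j,t)$ have these properties. For the first two, this follows from Lemmas 4 and 5. For the third, note that input bit $b$ influences at most $c$ output bits of $\nu_{l,0}$. So each irregular pair $((r,0),b)$ excludes at most $c$ indices $t$ that have the second property.

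Since coordinate $t$ of the check is constant on the whole space, we may substitute $y_{r,0}=x_j$ and then $y_{l,0}=s_r$ in every product. The relays $\pi_r$ and $\pi_l$ now receive zero. Up to an additive constant, the contribution of the product to coordinate $t$ becomes bit $t$ of
$$\nu_{l,0}\big(\pi_r(0)+\nu_{r,0}(x_j)\big).$$
By regularity, this is $(L_uM_vx_j)_t$ plus a constant. Hence $(\sum L_uM_vx_j)_t$ does not depend on $x_j$, and row $t$ of $\sum L_uM_v$ is zero. □

**Lemma 7** *The original system has an assignment of defect $O(\varepsilon)$.*

*Proof* The matrices $L_I$ and $M_I$ are permutation matrices. For a variable $v$ that occurs in the original list, put
$$L'_v=L_I^{-1}L_v,\qquad M'_v=M_vM_I^{-1},$$
and define $M'_{\bar v}$ likewise. Then $L'_I=M'_I=I$, and Lemma 6 remains true for the primed matrices. If $v$ is of permutation type, assign $X_v=M'_v$. If $v$ is of diagonal type, let $X_v$ be the diagonal part of $M'_v$.

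Expression (6) now reads $M'_v+M'_{\bar v}+I$. Both $M'_v$ and $M'_{\bar v}$ have at most one 1 in each row. So in every zero row of this expression, $M'_v$ agrees with its diagonal part. Expression (5) reads $L'_v+M'_v$. These expressions were appended once for each occurrence. By Lemma 6, the number of rows in which $L'_v$ or $M'_v$ differs from $X_v$, summed over the occurrences in the original list, is therefore $O(\Delta)$.

In each product $L'_uM'_v$, first replace $L'_u$ by $X_u$. This changes only rows in which these two matrices differ. Then replace $M'_v$ by $X_v$. As $X_u$ has at most one 1 in each column, every changed row of the right factor changes at most one row of the product. Thus the original expressions have $O(\Delta)=O(\varepsilon mN)$ nonzero rows under the assignment $X$. □

*Proof of Theorem 1* Apply the construction of Sect. 5.1 to the system of Theorem 2. If the machine halts, use Lemma 3. For the other case, choose a rational $\varepsilon_c>0$ so small that the bound of Lemma 7 is less than $\delta_0$. This choice depends only on $c$. If the machine does not halt, then $\phi_c(G)\ge(1-\varepsilon_c)Q$ would contradict Theorem 2. □

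## 6 The ADT model with shift matrices

So far the matrices between layers have been arbitrary. In the ADT model as presented in [11], every node has $b$ receiving and $b$ transmitting antennas. Two nodes in consecutive layers are joined with a *strength* $n\in\{0,\dots,b\}$. This means that for $i=1,\dots,n$, receiving antenna $b-n+i$ of the second node hears transmitting antenna $i$ of the first.

**Theorem 3** *There is an algorithm that maps a Turing machine to an integer $Q$ and a binary ADT network $G'$ with six layers and two commodities, with the following properties. If the machine halts, then $\phi(G')=Q$. Otherwise $\phi(G')<(1-\varepsilon_1)Q$.*

*Proof* Take the network $G$ of Theorem 1 with $c=1$, and let $b=\max\{q_1,q_2\}$. Every relay of $G$ has one receiving and one transmitting antenna. Replace antenna $i$ of each source by a new relay, to which that source is joined with strength $i$. Replace antenna $i$ of each sink by a new relay, which is joined to that sink with strength $i$. Give strength 1 to every connection of $G$, and strength 0 to all other pairs. This defines $G'$.

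A connection of strength 1 leads from transmitting antenna 1 to receiving antenna $b$. So an old relay receives only on antenna $b$ and is heard only on antenna 1, and a wiring in $G'$ induces a wiring in $G$. Each new relay in the second layer hears just one source and can be made part of its encoder. Each new relay in the fifth layer is heard by just one sink and can be made part of its decoder. Hence $\phi(G')\le\phi(G)$.

Conversely, let every new relay forward receiving antenna $b$ to transmitting antenna 1, and send zero elsewhere. The $i$th new relay of a source then sends the vector of source antenna $i$. The vector received by the $i$th new relay of a sink arrives, without interference, on antenna $b+1-i$ of that sink. Thus every code for $G$ can be run on $G'$, and $\phi(G')=\phi(G)$. □

In particular, parts (1) and (2) of Corollary 1 hold for the flow value of binary ADT networks.

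## 7 Conclusion

For a single commodity, flows in the ADT model have a min-max theorem, optimal solutions of block length one, and polynomial-time algorithms. We have shown that these properties fail for two commodities. The flow value cannot be approximated within a certain constant factor, no enumerable family of upper bounds describes it, and the block length needed for full rate has no computable bound. With general binary transfer matrices, the first two conclusions persist for nonlinear relays of any fixed locality.

Two questions remain open. First, our constant $\varepsilon_c$ tends to zero as $c$ grows, and the network depends on $c$. The proof therefore says nothing about relays with unrestricted coding, even linear coding. Second, we have made no attempt to optimize $\varepsilon_1$. Example 1 gives an approximation factor of $1/2$, and we do not know whether any algorithm achieves a larger constant.

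## References

1. Amaudruz, A., Fragouli, C.: Combinatorial algorithms for wireless information flow. In: Proceedings of the 20th ACM-SIAM Symposium on Discrete Algorithms, pp. 555–564 (2009)
2. Avestimehr, A.S., Diggavi, S.N., Tse, D.N.C.: Wireless network information flow: a deterministic approach. *IEEE Trans. Inf. Theory* **57**, 1872–1905 (2011)
3. Blum, M., Luby, M., Rubinfeld, R.: Self-testing/correcting with applications to numerical problems. *J. Comput. Syst. Sci.* **47**, 549–595 (1993)
4. Bowen, L., Chapman, M., Lubotzky, A., Vidick, T.: The Aldous–Lyons conjecture I: subgroup tests. arXiv:2408.00110
5. Bowen, L., Chapman, M., Vidick, T.: The Aldous–Lyons conjecture II: undecidability. arXiv:2501.00173
6. Cannons, J., Dougherty, R., Freiling, C., Zeger, K.: Network routing capacity. *IEEE Trans. Inf. Theory* **52**, 777–788 (2006)
7. Chekuri, C., Kannan, S., Raja, A., Viswanath, P.: Multicommodity flows and cuts in polymatroidal networks. arXiv:1110.6832
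8. Culf, E., Mastel, K.: RE-completeness of entangled constraint satisfaction problems. arXiv:2410.21223
9. de la Salle, M.: Orthogonalization of positive operator valued measures. *C. R. Math.* **360**, 549–560 (2022)
10. Dougherty, R., Freiling, C., Zeger, K.: Linear network codes and systems of polynomial equations. *IEEE Trans. Inf. Theory* **54**, 2303–2316 (2008)
11. Goemans, M.X., Iwata, S., Zenklusen, R.: A flow model based on polylinking system. *Math. Program.* **135**, 1–23 (2012)
12. Ito, T., Vidick, T.: A multi-prover interactive proof for NEXP sound against entangled provers. In: Proceedings of the 53rd IEEE Symposium on Foundations of Computer Science, pp. 243–252 (2012)
13. Ji, Z., Natarajan, A., Vidick, T., Wright, J., Yuen, H.: MIP\* = RE. arXiv:2001.04383
14. Kannan, S., Viswanath, P.: Capacity of multiple unicast in wireless networks: a polymatroidal approach. arXiv:1111.4768
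15. Kühne, L., Yashfe, G.: On entropic and almost multilinear representability of matroids. arXiv:2206.03465
16. Li, C.T.: Undecidability of network coding, conditional information inequalities, and conditional independence implication. *IEEE Trans. Inf. Theory* **69**, 3493–3510 (2023)
17. Mohajer, S., Diggavi, S.N., Fragouli, C., Tse, D.N.C.: Approximate capacity of a class of Gaussian interference-relay networks. *IEEE Trans. Inf. Theory* **57**, 2837–2864 (2011)
18. Papadimitriou, C.H., Yannakakis, M.: Optimization, approximation, and complexity classes. *J. Comput. Syst. Sci.* **43**, 425–440 (1991)
19. Schrijver, A.: Matroids and linking systems. *J. Comb. Theory Ser. B* **26**, 349–369 (1979)
20. Wydaeghe, R.: The uncomputability of Gaussian network capacity. arXiv:2612.51166
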